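# Short Proofs for Optimal $K$-Norm Noise for Sum, Count, and Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $K$-norm mechanism for a statistic is only useful if its norm ball can be sampled quickly. Joseph and Yu gave exact $\tilde O(d^2)$ samplers for the sum, count, and vote balls, and showed that rejection sampling from $\ell_p$ balls takes exponential time. We give a short, self-contained proof of their theorem. Sum needs one decomposition into pyramids, Count needs one identity for its norm, and Vote needs one cyclic shift of a sorted list. The last argument also improves the running time for Vote from $O(d^2\log d)$ to $O(d\log d)$. Their companion theorem on elliptic Gaussian noise follows by completing a square.

## 1 Introduction

The $K$-norm mechanism of Hardt and Talwar [HT10] privately releases a statistic $T(X)\in\mathbb R^d$ by adding noise whose density decays exponentially in a chosen norm. The best choice has as its unit ball the convex hull of all changes that one record can make to $T$ [AS21]. Running the mechanism amounts to drawing a uniform point from this ball, which general polytope samplers do slowly and only approximately.

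Joseph and Yu [JY24] constructed fast exact samplers for three natural statistics. Their proofs rest on explicit triangulations and on a detailed study of the faces of each ball. This paper shows that neither is needed.

### 1.1 Contributions

Fix integers $d\ge2$ and $1\le k\le d$. In each problem, $T(X)$ is the sum of the records in the database $X$.

**Problem 1.1 (Sum).** A record is a vector in $[-1,1]^d$ with at most $k$ nonzero entries. Other bounds on the entries only rescale the problem.

**Problem 1.2 (Count).** A record is a vector in $[0,1]^d$ with at most $k$ nonzero entries.

**Problem 1.3 (Vote).** A record lists the numbers $0,1,\dots,d-1$ in some order.

We prove the main theorem of [JY24] in the following form.

**Theorem 1.4.** *The optimal $K$-norm mechanisms for Sum, Count, and Vote, and the uniform distributions on their norm balls, can be sampled exactly in worst-case time $O(d^2)$, $O(d^2)$, and $O(d\log d)$, respectively.*

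*Moreover, fix $\delta>0$. Uniformly over $p\in[1,\infty]$, rejection sampling from an enclosing $\ell_p$ ball needs $e^{\Omega(d)}$ proposals in expectation for Sum when $\delta d\le k\le(\frac12-\delta)d$, for Count when $k\ge\delta d$, and for Vote.*

The formal rejection bound for Sum and Count in [JY24] takes $k=d/e-1$, which lies in these ranges for $\delta=1/8$ and large $d$. Some restriction on $k$ is necessary. For $k=1$ both balls are the $\ell_1$ ball, and for $k\ge d/2$ the Sum ball fills at least half of the cube.

We also recover their second theorem.

**Theorem 1.5.** *The Count ball for $k\le d/2$ and the Vote ball each have a unique enclosing ellipse of minimum expected squared $\ell_2$ norm. It has a closed form computable in time $O(1)$.*

The two sets of proofs compare as follows.

| | Ingredients in [JY24] | Ingredient here |
|---|---|---|
| Sum | Slices of the cube, Eulerian numbers, sampling permutations by number of ascents, Stanley's bijection | Pyramids with apex $\frac kd(1,\dots,1)$ |
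| Count | Vertices in each orthant, shell integrals, facet weights, a hypersimplex case | The noise density factors on each orthant |
| Vote | Faces of the permutohedron, their volumes and altitudes, triangulated products of simplices, recursion | One cyclic shift |
| Rejection | Digamma and trigamma estimates, Eulerian asymptotics, separate estimates for Vote | One concavity inequality for all three balls |
| Ellipses | Centering, uniqueness, axes, contact points, Lagrange multipliers | One completed square |

### 1.2 Related Work

The tools below are classical, and our contribution is the proof assembled from them. We use no lemma of [JY24], but we keep three of its observations: Sum reduces to one orthant, Count reduces to two Sum samples, and the Vote ball is a prism over the permutohedron.

The Sum sampler adapts the idea of Stafford's `randfixedsum` [S06], which samples a hyperplane section of the cube by decomposing it from the centers of its faces. The resulting volume recurrence is the familiar one for the Irwin–Hall distribution function. The identity for the Count norm is an instance of the orthant decomposition for anti-blocking bodies [CFS17, ASS20].

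For Vote, the underlying fact is that the permutohedron tiles its hyperplane, as the Voronoi cell of a scaled copy of the lattice $A_{d-1}^*$. Reducing a random point modulo a lattice is a standard way to sample a Voronoi cell [CS98]. Our sort-and-scan step is essentially the nearest-point algorithm of McKilliam, Clarkson, and Quinn [MCQ08]. We assume none of these facts. The cycle-lemma argument [DM47, S56] proves the tiling, the correctness of the algorithm, and the volume formula together. Similar shifts are used to count tournament score sequences, following an idea of Kleitman; see [CDFS22, BDK24].

The lower bound for ellipses is the easy direction of the trace duality for factorization mechanisms [LM13, NT23].

Subsequent work treats partially ordered data [JRY24], discrete versions of the three statistics [JKWY26], and a simple correlated Gaussian mechanism for counts without a sparsity bound [L24]. We know of no other proof of the main theorem of [JY24].

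## 2 Preliminaries

Two databases are *neighbors* if one is obtained from the other by adding a record. We write $CH$ for convex hull, $|K|$ for the volume of $K$ in the relevant dimension, $\mathbf 1$ for the all-ones vector, and $\bar x$ for the mean of the coordinates of $x$.

As in [JY24], time counts operations on real numbers. Arithmetic, comparisons, and drawing a uniform or standard exponential variable each cost $O(1)$. A $\mathrm{Gamma}(n)$ variable is a sum of $n$ standard exponentials and costs $O(n)$. The ellipse formulas also use square roots. All random draws use fresh randomness.

The four lemmas of this section are proved in Section 6.

### 2.1 $K$-Norm Mechanism

For a convex body $K$ containing $0$, possibly on its boundary, let
$$\|y\|_K=\inf\{t>0: y\in tK\}\in[0,\infty].$$
If $K$ is symmetric and contains $T(X)-T(X')$ for all neighbors $X,X'$, the *$K$-norm mechanism* outputs $T(X)+y/\varepsilon$, where $y$ has density proportional to $e^{-\|y\|_K}$. It is $\varepsilon$-differentially private by the triangle inequality [HT10].

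The *optimal* mechanism uses the smallest such $K$ [AS21]. For our problems this is the convex hull of the records and their negatives, denoted $B_{\mathsf{sum}}$, $B_{\mathsf{count}}$, or $B_{\mathsf{vote}}$. The next lemma, whose first half is from [HT10], converts between samples of the ball and samples of the noise.

**Lemma 2.1.** *Let $K\subset\mathbb R^n$ be a convex body containing $0$. If $z$ is uniform on $K$ and $R\sim\mathrm{Gamma}(n+1)$, then $Rz$ has density $e^{-\|y\|_K}/(n!\,|K|)$. Conversely, if $y$ has this density and $\xi$ is a standard exponential, then $y/(\|y\|_K+\xi)$ is uniform on $K$.*

Thus a sampler for the ball gives the mechanism in $O(d)$ additional time.

### 2.2 Elliptic Gaussian Mechanism

An *ellipse* is a set $\{x:(x-c)^T\Sigma^{-1}(x-c)\le1\}$ with $\Sigma$ positive definite. If it contains the norm ball and $c=0$, then adding $N(0,\Sigma/(2\rho))$ noise satisfies $\rho$-concentrated differential privacy [NT23].

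A *minimum ellipse* of a set is an enclosing ellipse whose uniform distribution has the least expected squared $\ell_2$ norm. A uniform point of the Euclidean unit ball has covariance $I/(d+2)$, so this expectation is
$$\|c\|_2^2+\frac{\operatorname{tr}\Sigma}{d+2}.\tag{1}$$
Let $J=\mathbf 1\mathbf 1^T/d$ be the orthogonal projection onto the span of $\mathbf 1$.

**Lemma 2.2.** *Let $B\subset\mathbb R^d$ be invariant under negation and coordinate permutations. Let $v\in B$ have $\alpha=\|Jv\|_2>0$ and $\beta=\|v-Jv\|_2>0$, and put*
$$D=\alpha J+\frac{\beta}{\sqrt{d-1}}(I-J),\qquad \tau=\operatorname{tr}D=\alpha+\beta\sqrt{d-1}.$$
*If $v$ maximizes $x^TD^{-1}x$ over $B$, then the unique minimum ellipse of $B$ has $c=0$ and $\Sigma=\tau D$. Its semi-axis $a_1$ along $\mathbf 1$ and its other semi-axes satisfy*
$$a_1^2=\tau\alpha,\qquad a_2^2=\dots=a_d^2=\frac{\tau\beta}{\sqrt{d-1}}.\tag{2}$$

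### 2.3 Geometry

We need two textbook facts about polytopes.

**Lemma 2.3.** *Let $c$ be a point of an $n$-dimensional polytope. Up to null sets, the polytope is partitioned by the pyramids $CH(\{c\}\cup F)$, where $F$ ranges over the facets not containing $c$. Such a pyramid of height $H$ has volume $H|F|/n$. If $y$ is uniform on $F$ and $t$ is the maximum of $n$ uniform variables on $[0,1]$, then $c+t(y-c)$ is uniform on the pyramid.*

The *permutohedron* $\Pi$ is the convex hull of the permutations of $(0,1,\dots,d-1)$.

**Lemma 2.4 (Rado [R52]).** *A point with sorted coordinates $x_0\le\dots\le x_{d-1}$ lies in $\Pi$ if and only if $\sum_{i<j}(x_i-i)\ge0$ for $1\le j\le d$, with equality at $j=d$.*

## 3 Sum

### 3.1 Sum Ball Sampler

For integers $n,j\ge0$, define
$$P_{n,j}=\Big\{x\in[0,1]^n:\sum_i x_i\le j\Big\},\qquad V(n,j)=|P_{n,j}|.$$
Then $V(n,j)=1$ for $j\ge n$, including $n=0$ by convention, and $V(n,0)=0$ for $n\ge1$.

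The vertices of $P_{d,k}$ are the $0/1$ vectors with at most $k$ ones. Indeed, two fractional coordinates can be perturbed in opposite directions, and a lone fractional coordinate can be perturbed because the sum is then strictly below $k$. It follows that
$$B_{\mathsf{sum}}=\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}.$$
A uniform point of $P_{d,k}$ with independent random signs is therefore uniform on $B_{\mathsf{sum}}$.

To sample $P_{n,j}$, we cut it into pyramids whose apex lies *on the slanted facet* $\sum_i x_i=j$. That facet then needs no pyramid, and every other facet is a smaller instance of the same problem.

**Algorithm 1: $\mathrm{Sample}(n,j)$, for $n\ge0$ and $j\ge1$**

1. If $j\ge n$, return a uniform point of $[0,1]^n$.
2. Set $b=0$ with probability $\frac jn V(n-1,j)/V(n,j)$, and $b=1$ otherwise.
3. Form $y$ by inserting $b$ into $\mathrm{Sample}(n-1,j-b)$ at a uniformly random position.
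4. Let $t$ be the maximum of $n$ uniform variables on $[0,1]$. Return $ty+(1-t)\frac jn\mathbf 1$.

**Theorem 3.1.** *Algorithm 1 returns a uniform point of $P_{n,j}$. For $n,j\le d$ it takes time $O(d^2)$, including the computation of $V$. Hence $B_{\mathsf{sum}}$ can be sampled in time $O(d^2)$.*

*Proof.* We induct on $n$. The case $j\ge n$ is immediate. For $1\le j<n$, apply Lemma 2.3 with $c=\frac jn\mathbf 1$. The $n$ faces $x_i=0$ are copies of $P_{n-1,j}$ at distance $j/n$ from $c$. The $n$ faces $x_i=1$ are copies of $P_{n-1,j-1}$ whose hyperplanes are at distance $1-j/n$; when $j=1$ they have volume zero. Adding the pyramid volumes gives
$$V(n,j)=\frac jn\,V(n-1,j)+\Big(1-\frac jn\Big)V(n-1,j-1).\tag{3}$$
So Steps 2 and 3 choose a pyramid in proportion to its volume and, by induction, a uniform point of its base. Step 4 then returns a uniform point of that pyramid.

Equation (3) fills the table of $V$ in time $O(d^2)$, and each of the at most $d$ levels of recursion costs $O(d)$. ∎

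*Remark.* As in [JY24], further samples can be drawn in time $O(d)$ once the table is stored, if roots and random indices have unit cost. Take $t=U^{1/n}$ with $U$ uniform, always insert $b$ last, and shuffle once at the end. Step 4 applies one scalar affine map to all coordinates, so the composition of these maps can be passed down the recursion as two numbers.

### 3.2 Rejection Sampling the Sum Ball Is Inefficient

Rejection sampling $B$ from a set $L\supseteq B$ uses $|L|/|B|$ proposals in expectation. One bound on $|L|$ serves all three problems. Let $B_p^d$ be the unit $\ell_p$ ball.

**Lemma 3.2.** *Let $p\in[1,\infty]$. If $L=rB_p^d$ contains a point with $m$ coordinates whose absolute values average at least $\mu$, then*
$$|L|\ge(2\mu)^d\min\{1,\ m^d/d!\}.$$

*Proof.* Put $s=1/p\in[0,1]$. Dirichlet's formula (see [W05]) states that $|B_p^d|=2^de^{f(s)}$, where
$$f(s)=d\ln\Gamma(1+s)-\ln\Gamma(1+ds).$$
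The series $(\ln\Gamma)''(1+x)=\sum_{i\ge1}(i+x)^{-2}$ gives
$$f''(s)=\sum_{i\ge1}\left[\frac1{(\lceil i/d\rceil+s)^2}-\frac1{(i/d+s)^2}\right]\le0.$$
Since $f(0)=0$ and $f(1)=-\ln d!$, concavity yields $f(s)\ge-s\ln d!$. The power mean inequality gives $r\ge\mu m^s$. Therefore $|L|\ge(2\mu)^d(m^d/d!)^s$. ∎

**Theorem 3.3.** *If $\delta d\le k\le(\frac12-\delta)d$, then every $\ell_p$ ball $L\supseteq B_{\mathsf{sum}}$ satisfies*
$$\frac{|L|}{|B_{\mathsf{sum}}|}\ge\min\left\{e^{2\delta^2d},\ \frac{(1-e^{-1/\delta})^{-d}}{e\sqrt d}\right\}.$$

*Proof.* Lemma 3.2 gives $|L|\ge2^d\min\{1,k^d/d!\}$, and $|B_{\mathsf{sum}}|=2^dV(d,k)$. We compare $V(d,k)$ with each term of the minimum.

First, $V(d,k)$ is the probability that $d$ uniform variables on $[0,1]$ sum to at most $k$. Hoeffding's inequality bounds it by $e^{-2\delta^2d}$.

Second, for every $k\ge\delta d$, Stirling's bound $d!\le e\sqrt d\,(d/e)^d$ gives
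$$V(d,k)\le\int_{[0,1]^d}e^{\frac dk(k-\sum_i x_i)}\,dx=\Big(\frac{ek}d\Big)^d(1-e^{-d/k})^d\le e\sqrt d\,(1-e^{-1/\delta})^d\,\frac{k^d}{d!}.\tag{4}$$
∎

## 4 Count

### 4.1 Count Ball Sampler

The description of the vertices of $P_{d,k}$ shows that $B_{\mathsf{count}}=CH(P_{d,k}\cup-P_{d,k})$. Let
$$g(x)=\max\{\|x\|_\infty,\ \|x\|_1/k\}.$$
On nonnegative vectors of any length $n$, the function $g$ is monotone in each coordinate and equals $\|\cdot\|_{P_{n,k}}$. Write $x=x^+-x^-$ for the splitting into positive and negative parts.

**Lemma 4.1.** $\|x\|_{B_{\mathsf{count}}}=g(x^+)+g(x^-)$.

*Proof.* A point of $B_{\mathsf{count}}$ has the form $x=tu-(1-t)v$ with $u,v\in P_{d,k}$ and $t\in[0,1]$. Then $x^+\le tu$ and $x^-\le(1-t)v$ coordinatewise, so $g(x^+)+g(x^-)\le1$.

Conversely, suppose this inequality holds and put $t=g(x^+)$. Then $x^+\in tP_{d,k}$ and $x^-\in(1-t)P_{d,k}$, so $x\in B_{\mathsf{count}}$. The claim follows by homogeneity. ∎

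On each orthant, the noise density therefore factors into a function of the positive coordinates and a function of the negative ones. We sample the noise first and recover the uniform distribution afterward.

**Algorithm 2: Count Sampler**

1. Choose $j\in\{0,\dots,d\}$ with probability proportional to $V(j,k)V(d-j,k)$, and then a uniformly random set $S$ of $j$ coordinates.
2. Draw $R\sim\mathrm{Gamma}(j+1)$ and $R'\sim\mathrm{Gamma}(d-j+1)$.
3. Let $y$ equal $R\cdot\mathrm{Sample}(j,k)$ on $S$ and $-R'\cdot\mathrm{Sample}(d-j,k)$ off $S$.
4. Draw a standard exponential $\xi$ and return $y/(g(y^+)+g(y^-)+\xi)$.

**Theorem 4.2.** *Algorithm 2 returns a uniform point of $B_{\mathsf{count}}$ in time $O(d^2)$. Moreover, $|B_{\mathsf{count}}|=\sum_{j=0}^dV(j,k)V(d-j,k)$.*

*Proof.* Call this sum $W$. By Lemmas 2.1 and 4.1, the density of $y$ on an orthant with $j$ positive coordinates is
$$\frac{V(j,k)V(d-j,k)}{W\binom dj}\cdot\frac{e^{-g(y^+)}}{j!\,V(j,k)}\cdot\frac{e^{-g(y^-)}}{(d-j)!\,V(d-j,k)}=\frac{e^{-\|y\|_{B_{\mathsf{count}}}}}{d!\,W},$$
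where an empty block contributes the factor $1$. The right side does not depend on $j$, so $y$ is exactly the $K$-norm noise. Lemma 2.1 now shows that $W=|B_{\mathsf{count}}|$ and that Step 4 returns a uniform point. Each step takes time $O(d^2)$. ∎

### 4.2 Rejection Sampling the Count Ball Is Inefficient

**Theorem 4.3.** *If $k\ge\delta d$, then every $\ell_p$ ball $L\supseteq B_{\mathsf{count}}$ satisfies*
$$\frac{|L|}{|B_{\mathsf{count}}|}\ge\min\left\{\frac{2^d}{d+1},\ \frac{(1-e^{-1/\delta})^{-d}}{e\sqrt d}\right\}.$$

*Proof.* Again $|L|\ge2^d\min\{1,k^d/d!\}$. For the first term, Theorem 4.2 gives $|B_{\mathsf{count}}|\le d+1$. For the second, combine $|B_{\mathsf{count}}|\le|B_{\mathsf{sum}}|=2^dV(d,k)$ with (4). ∎

### 4.3 Count Ellipse

**Theorem 4.4.** *For $k\le d/2$, the unique minimum ellipse of $B_{\mathsf{count}}$ is given by (2) with $\alpha=k/\sqrt d$ and $\beta=\sqrt{k(d-k)/d}$.*

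*Proof.* In Lemma 2.2, take $v$ to be a $0/1$ vector with $k$ ones. The form $x^TD^{-1}x$ is convex and even, so its maximum over $B_{\mathsf{count}}$ is attained at a $0/1$ vector with some number $j\le k$ of ones. There it equals
$$\frac{j^2}{d\alpha}+\frac{j(d-j)\sqrt{d-1}}{d\beta}.$$
Both terms increase on $0\le j\le d/2$, so $v$ is a maximizer. ∎

## 5 Vote

Put $h=(d-1)/2$, and let $\pi(x)=x+(h-\bar x)\mathbf 1$ be the orthogonal projection onto the hyperplane containing $\Pi$. The map $x\mapsto2h\mathbf 1-x$ permutes the records, so $-\Pi=\Pi-2h\mathbf 1$. Hence the Vote ball is the prism
$$B_{\mathsf{vote}}=CH(\Pi\cup-\Pi)=\{x:\pi(x)\in\Pi,\ -h\le\bar x\le h\}.$$

### 5.1 Vote Sampler

Consider the slightly taller prism
$$C=\{x:\pi(x)\in\Pi,\ 0\le\bar x<d\}.$$
We show that $C$ is a rearrangement of the cube $[0,d)^d$. The algorithm views a point of the cube as $d$ points on a circle of length $d$ and finds the right place to cut the circle.

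**Algorithm 3: Vote Sampler**

1. Draw $u$ uniformly from $[0,d)^d$, and let $v_0\le\dots\le v_{d-1}$ be its sorted coordinates.
2. Find the $r\in\{0,\dots,d-1\}$ that minimizes $s_r=\sum_{i=0}^{r-1}(v_i-i+h-\bar u)$.
3. Form $x$ from $u$ by adding $d$ to its $r$ smallest coordinates.
4. Draw $t$ uniformly from $[-h,h]$ and return $x+(t-\bar x)\mathbf 1$.

**Lemma 5.1.** *For almost every $u$, exactly one point $w$ of $u+d\mathbb Z^d$ lies in $C$. It satisfies $\pi(w)=\pi(x)$, where $x$ is the point formed in Step 3.*

*Proof.* Almost surely the $v_i$ are distinct. So are $s_0,\dots,s_{d-1}$: for $r<r'$, the difference $s_{r'}-s_r$ is an affine function of $v$ in which $v_r$ has coefficient $1-(r'-r)/d\ne0$.

Extend $v$ to an increasing sequence indexed by $\mathbb Z$ by setting $v_{i+d}=v_i+d$. The numbers
$$e_i=v_i-i+h-\bar u$$
have period $d$ and sum to zero over a period. Thus $s$ extends to a sequence of period $d$ with $s_{i+1}-s_i=e_i$.

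Any two coordinates of a point of $C$ differ by at most $d-1$. The coordinates of a point of $u+d\mathbb Z^d$ are $d$ distinct terms of the sequence $v$. If that point lies in $C$, they must therefore be consecutive terms $v_r,\dots,v_{r+d-1}$.

For each $r\in\mathbb Z$, exactly one point $x^{(r)}\in u+d\mathbb Z^d$ has these terms as its coordinates, and its mean is $\bar u+r$. The sorted coordinates of $\pi(x^{(r)})$ are
$$v_{r+i}+h-\bar u-r=i+e_{r+i}\qquad(0\le i<d).$$
By Lemma 2.4, $\pi(x^{(r)})\in\Pi$ if and only if $s_{r+j}\ge s_r$ for $1\le j\le d$, that is, if and only if $r$ minimizes $s$. This determines $r$ modulo $d$. The remaining condition $0\le\bar u+r<d$ holds for exactly $d$ consecutive integers $r$. So exactly one $x^{(r)}$ lies in $C$.

Step 3 forms $x^{(r)}$ for the minimizer in $\{0,\dots,d-1\}$. Since $x^{(r+d)}=x^{(r)}+d\mathbf 1$, it has the same projection as $w$. ∎

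**Theorem 5.2.** *Algorithm 3 returns a uniform point of $B_{\mathsf{vote}}$ in time $O(d\log d)$. Moreover, $|B_{\mathsf{vote}}|=(d-1)d^{d-1}$.*

*Proof.* The translates of $[0,d)^d$ by $d\mathbb Z^d$ partition $\mathbb R^d$. So for measurable $A\subseteq C$, Lemma 5.1 gives
$$\Pr[w\in A]=\sum_{m\in d\mathbb Z^d}\Pr[u+m\in A]=\frac{|A|}{d^d}.$$
Hence $|C|=d^d$ and $w$ is uniform on $C$. Because $C$ is a prism over $\Pi$, the point $\pi(x)=\pi(w)$ is uniform on $\Pi$. Step 4 keeps this projection and supplies an independent uniform mean in $[-h,h]$, so its output is uniform on $B_{\mathsf{vote}}$.

The heights of $B_{\mathsf{vote}}$ and $C$ are in ratio $(d-1)/d$, which gives the volume. The algorithm performs one sort and $O(d)$ other operations. ∎

### 5.2 Rejection Sampling the Vote Ball Is Inefficient

**Theorem 5.3.** *Every $\ell_p$ ball $L\supseteq B_{\mathsf{vote}}$ satisfies $|L|/|B_{\mathsf{vote}}|\ge1.5^d/e^2$. If $p\ge d$, the ratio is at least $2^d/5$.*

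*Proof.* Theorem 5.2 gives $|B_{\mathsf{vote}}|\le e(d-1)^d$. The largest $m=\lceil d/2\rceil$ entries of a record average $d-\frac{m+1}2\ge\frac34(d-1)$. By the AM–GM inequality, $d!\le(\frac{d+1}2)^d\le em^d$. Lemma 3.2 therefore gives $|L|\ge1.5^d(d-1)^d/e$, which proves the first bound.

If $p\ge d$, then $L\supseteq(d-1)B_d^d$. Convexity of $\ln\Gamma$ gives $|B_d^d|=2^d\Gamma(1+1/d)^d\ge2^de^{-\gamma}$, where $\gamma=-\Gamma'(1)$ is Euler's constant. Finally, $e^{1+\gamma}<5$. ∎

Since the ratio is also at least $1$, these bounds imply the bounds $1.2^{d-1}/d$ for $p<d$ and $1.77^d/4$ for $p\ge d$ given in [JY24].

Theorem 1.4 now follows from Lemma 2.1, the samplers in Theorems 3.1, 4.2, and 5.2, and the lower bounds in Theorems 3.3, 4.3, and 5.3.

### 5.3 Vote Ellipse

**Theorem 5.4.** *The unique minimum ellipse of $B_{\mathsf{vote}}$ is given by (2) with $\alpha=(d-1)\sqrt d/2$ and $\beta=\sqrt{d(d^2-1)/12}$.*

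*Proof.* In Lemma 2.2, take $v=(0,1,\dots,d-1)$. The convex form $x^TD^{-1}x$ takes the same value at all records and their negatives, so $v$ maximizes it over their convex hull. ∎

Theorems 4.4 and 5.4 prove Theorem 1.5.

## 6 Proofs for Preliminaries

*Proof of Lemma 2.1.* Put $y=Rz$. The pair $(y,R)$ has joint density
$$\frac{R^ne^{-R}}{n!}\cdot\frac{1\{y\in RK\}}{R^n|K|}=\frac{e^{-\|y\|_K}}{n!\,|K|}\cdot e^{-(R-\|y\|_K)}\,1\{R\ge\|y\|_K\}.$$
So $y$ has the stated density, and $\xi=R-\|y\|_K$ is a standard exponential independent of $y$. The converse follows because $z=y/(\|y\|_K+\xi)$. ∎

*Proof of Lemma 2.2.* We have $v^TD^{-1}v=\tau$. By hypothesis, the centered ellipse with $\Sigma=\tau D$ therefore contains $B$. Its matrix has trace $\tau^2$.

Let $Y$ be a uniformly random permutation of $v$. By symmetry, $\mathbb E[YY^T]$ is a linear combination of $J$ and $I-J$. Since $\|JY\|_2=\alpha$ and $\|Y-JY\|_2=\beta$, it equals $D^2$.

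Now take any enclosing ellipse, with parameters $c$ and $\Sigma$. Averaging its constraints at $Y$ and $-Y$ gives $Y^T\Sigma^{-1}Y\le1$. Taking expectations gives $\operatorname{tr}(D\Sigma^{-1}D)\le1$. Thus, in the Frobenius norm,
$$0\le\|\Sigma^{1/2}-\tau\Sigma^{-1/2}D\|_F^2=\operatorname{tr}\Sigma-2\tau^2+\tau^2\operatorname{tr}(D\Sigma^{-1}D)\le\operatorname{tr}\Sigma-\tau^2.$$
So (1) is at least $\tau^2/(d+2)$, with equality only if $c=0$ and $\Sigma=\tau D$. ∎

*Proof of Lemma 2.3.* The ray from $c$ through any other point of the polytope exits through a facet not containing $c$. For almost every point, this facet is unique. The map $(y,t)\mapsto c+t(y-c)$ is injective on $F\times(0,1]$ and has Jacobian $Ht^{n-1}$. Integrating gives the volume $H|F|/n$. It also shows that a uniform point of the pyramid corresponds to a uniform $y$ and an independent $t$ with density $nt^{n-1}$, which is the density of the maximum of $n$ uniform variables. ∎

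*Proof of Lemma 2.4.* Any $j$ entries of a permutation of $(0,\dots,d-1)$ sum to at least $0+\dots+(j-1)$, with equality for $j=d$. Convex combinations inherit this property, which proves necessity.

Conversely, suppose $x$ satisfies the conditions. Then any $j$ of its coordinates sum to at least $0+\dots+(j-1)$. Given $a\in\mathbb R^d$, relabel the coordinates so that $a_0\ge\dots\ge a_{d-1}$. Summation by parts gives
$$\sum_i a_i(x_i-i)=\sum_{j=1}^{d-1}(a_{j-1}-a_j)\sum_{i<j}(x_i-i)\ge0.$$
Thus $a^Tx\ge\min_{z\in\Pi}a^Tz$ for every $a$. No hyperplane strictly separates $x$ from $\Pi$, so $x\in\Pi$. ∎
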